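# Removing the Memory from Affine Feedback Policies for Robust Control with Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies finite horizon control of constrained linear discrete-time systems with bounded additive disturbances. Affine disturbance feedback is known to be equivalent to affine state feedback when the controller may use all past states. We show that the past states can be dispensed with, at a price that is bounded independently of the horizon. Suppose that there are $n$ states, the horizon is $N$, and the disturbance set $W$ is convex, compact and symmetric about the origin. For any $\rho>2\sqrt{n\min\{n,\ln 2N\}}$, and so for any $\rho>2n$, every affine disturbance feedback policy that is admissible for $W$ can be replaced by a time-varying affine function of the current state that is admissible for $W/\rho$ and has the same disturbance-free trajectory. This is an existence result, proved by a fixed point argument. For all $n\ge2$ and $N\ge3$ there are problems that require $\rho\ge\sqrt n/4$, so the dependence on $n$ is of optimal order for each fixed $N\ge3$. It is also shown that, without scaling, the set of states from which an admissible memoryless affine policy exists can be non-convex, and that deciding membership of this set is NP-hard for $N=3$.

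## 1 Introduction

The subject of this paper is the amount of information that an affine controller needs in order to keep a disturbed linear system within given state and input constraints. The aim is to compare controllers that use the whole past with controllers that use only the present state.

A standard way to optimize over feedback policies is to make each input an affine function of the past disturbances [3, 15, 20]. The admissible parameters then form a convex set. Goulart, Kerrigan and Maciejowski [9, Thm. 1] proved that these policies generate exactly the same closed-loop behavior as affine functions of the current and past states. Related convex parameterizations have since been obtained for output feedback [2, 8, 18] and in system level synthesis [1]. In all of these equivalence results the controller is allowed to have memory.

A policy of the form $u_i=K_ix_i+g_i$ is simpler. It has $N$ gain matrices, rather than order $N^2$, and stores no measurements. Two questions about this class were left open in [9, Sects. 5 and 8]: whether it is as powerful as disturbance feedback, and whether it has an equivalent convex parameterization of its own.

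For criteria based on energy or second moments, memory is often unnecessary. This is classical in $\mathcal H_\infty$ state feedback [11]. It also holds in covariance steering [14], where Kumagai and Oguri [12] have recently shown how to convert optimal history-dependent affine policies into memoryless ones under a class of chance constraints. Such results do not transfer directly to disturbances that are bounded at each time, because enclosing all disturbance sequences in one ellipsoid costs a factor of at least $\sqrt N$. Indeed, optimal linear state feedback in $\ell_1$ control can be dynamic [6], although the memory can be exchanged for nonlinearity [17]. Static linear design with bounded gains is also known to be NP-hard [4]. We are not aware of an earlier horizon-independent bound on the loss from removing the memory in the problem of [9] while keeping the policy affine.

We answer both questions of [9] in the negative, in a sense made precise in Section 3. Our main result is that equivalence nevertheless holds after the disturbance set is scaled. Write $X_N^{ml}(W)$, $X_N^{sf}(W)$ and $X_N^{df}(W)$ for the sets of initial states that admit a memoryless, a full-memory and a disturbance feedback affine policy, respectively. If $W=-W$ is convex and compact, then

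$$X_N^{ml}(W)\subseteq X_N^{sf}(W)=X_N^{df}(W)\subseteq X_N^{ml}(W/\rho)\tag{1}$$

for every $\rho>\kappa(n,N)$, where

$$\kappa(n,N):=2\sqrt{n\min\{n,\ln 2N\}}\le 2n.\tag{2}$$

The equality in (1) is the theorem of [9], and the last inclusion is new. The factor does not depend on the system matrices, the number of inputs, the constraints or the shape of the symmetric set $W$.

The proof draws on three older ideas. Choosing weights so that a least-squares projection is bounded in another norm is familiar from Banach space theory [13]. The passage from energy bounds to peak bounds is a weighted, time-varying version of the Hankel operator argument of Boyd and Doyle [5]. Finally, the weights are chosen in the way that prices are chosen in proofs of market equilibrium [7], using a map of the kind introduced by Nash [16]. This last step allows us to work in a non-convex class of policies.

Section 2 states the assumptions. Section 3 proves the negative results for memoryless policies. Section 4 associates a family of memoryless policies with each disturbance feedback policy, and Section 5 proves that one member of the family satisfies all the constraints. Section 6 gives consequences and a lower bound, and Section 7 lists the questions that remain.

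**Notation and definitions:** $\|\cdot\|_2$ is the Euclidean norm or the spectral norm, $\|\cdot\|_F$ is the Frobenius norm and $\|z\|_Q^2:=z^TQz$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. Inequalities between vectors and $\operatorname{abs}(\cdot)$ are element-wise, and $\mathbf 1$ is a vector of ones. $W^i$ is the $i$-fold Cartesian product of $W$, and $W/\rho:=\{w/\rho\mid w\in W\}$.

## 2 Standing Assumptions

The system is

$$x^+=Ax+Bu+w,\tag{3}$$

with measured state $x\in\mathbb R^n$, input $u\in\mathbb R^m$ and disturbance $w\in W$. The set $W$ is convex and compact and contains the origin. Its linear span is denoted by $S$. We assume $S\ne\{0\}$, since otherwise no feedback is needed.

Given a horizon $N\ge1$, a policy is *admissible for $W$* at the initial state $x_0=x$ if

$$(x_i,u_i)\in\mathcal Z\quad(0\le i<N),\qquad x_N\in X_f\tag{4}$$

for every $\mathbf w=(w_0,\dots,w_{N-1})\in W^N$.

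In [9], the pair $(A,B)$ is stabilizable, and $\mathcal Z$ and $X_f$ are bounded polytopes with the origin in their interiors. All our examples meet these conditions. Our upper bounds do not use them, and hold for arbitrary $A$, $B$, $\mathcal Z$ and $X_f$.

The main theorem uses one further condition, which also holds in all the examples. It is relaxed in Corollary 1.

**Assumption 1 (Symmetry).** *The disturbance set satisfies $W=-W$.*

## 3 Memoryless State Feedback Parameterization

A *memoryless* affine policy has the form

$$u_i=K_ix_i+g_i,\qquad 0\le i<N.\tag{5}$$

The set of initial states at which some policy (5) is admissible for $W$ is denoted by $X_N^{ml}(W)$. As in [9], the parameters may depend on the initial state.

The examples in this section have $N=3$ and use constraints that apply at a single time. These can be put in the time-invariant form (4) as follows. Append an undisturbed clock $c=(c^0,c^1,c^2)$ to the state, with $c^+=(0,c^0,c^1)$ and initial value $(1,0,0)$. Then $c^t$ equals one at time $t$ and zero at other times. Include the bound $\|(x,u)\|_\infty\le2$ in $\mathcal Z$, and let $X_f:=\{x\mid\|x\|_\infty\le2\}$. To impose $a^T(x,u)\le b$ at time $t$ only, add to $\mathcal Z$ the inequality

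$$a^T(x,u)\le b+(2\|a\|_1+|b|+1)(1-c^t).\tag{6}$$

When $c^t=0$ this holds strictly on the box, so the origin remains in the interior of $\mathcal Z$. An equality is treated as two inequalities.

**Proposition 1 (Non-convexity).** *The set $X_N^{ml}(W)$ can be non-convex, even if $N=3$ and $W$ is a symmetric box.*

The following example proves this.

**Example 1.** In addition to the clock, take states $p\in\mathbb R$, $r\in\mathbb R^3$, $y\in\mathbb R^2$ and inputs $q\in\mathbb R$, $s\in\mathbb R^3$, with

$$p^+=q,\qquad r^+=\omega,\qquad y^+=Es,\qquad E:=\begin{bmatrix}1&0&1\\0&1&1\end{bmatrix},$$

where the disturbance satisfies $\|\omega\|_\infty\le1$. The matrix $A$ is nilpotent. In this example, subscripts denote components. Let $\pi(p):=(1-p,\,1-p,\,p)$ and impose:

- at time 0, $q=p$;
- at time 1, $q=p$, $\operatorname{abs}(s)\le\pi(p)$ and $\operatorname{abs}(r-s)\le\mathbf 1-\pi(p)$;
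- at time 2, $\operatorname{abs}(s)\le\pi(p)$ and $Es=y$.

Consider the segment of initial states with $p\in[0,1]$, $r=0$ and $y=0$. We show that only its endpoints lie in $X_3^{ml}(W)$.

Suppose that a memoryless policy is admissible. Then $p$ has the same value at times 0, 1 and 2. At time 1 the input $s$ is an affine function of $r\in[-1,1]^3$. The constraints force $s_k=\pm\pi_k(p)$ on the faces $r_k=\pm1$, so

$$s_k=\pi_k(p)\,r_k,\qquad k=1,2,3.\tag{7}$$

Let the disturbance at time 1 be zero. The input component $s_3$ at time 2 is then an affine function $\varphi(y)$. By (7), the values $(1,1,1)$, $(1,-1,1)$ and $(-1,1,1)$ of $r$ at time 1 lead to

$$y=(1,1),\qquad y=(1,2p-1),\qquad y=(2p-1,1).$$

Each of these has a component equal to one, so the constraints at time 2 force $\varphi(y)=p$. If $p<1$, the three points are affinely independent, and hence $\varphi\equiv p$. However, $r=-\mathbf 1$ leads to $y=(-1,-1)$, which forces $\varphi(y)=-p$. Therefore $p\in\{0,1\}$.

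Conversely, use $q=p$ throughout, $s=0$ at time 0 and (7) at time 1. At time 2, the choice $s=(y_1,y_2,0)$ is admissible if $p=0$, and $s=(0,0,y_1)$ is admissible if $p=1$.

*Remark 1.* A projection of a convex set is convex. Hence there is, in general, no exact re-parameterization of (5) in which the admissible pairs of initial state and parameter form a convex set. Disturbance feedback does have this property [9, proof of Prop. 2].

Unless P = NP, an efficient exact method is also ruled out when the initial state is fixed.

**Proposition 2 (Hardness).** *Deciding whether $x\in X_N^{ml}(W)$, with the system, constraints and $x$ given as input, is NP-hard. This holds even if $N=3$ and $W$ is a symmetric box.*

*Proof.* Given a 3-SAT formula, take one copy of Example 1 for each variable, with a common clock. Start all other states at zero. Replace the constraints at time 0 by one inequality for each clause, requiring that the values of its literals sum to at least one. Here a variable has the value $q$ of its copy, and its negation has the value $1-q$. The resulting problem has polynomial size.

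The input at time 0 is deterministic and fixes $p$ in each copy. For an admissible memoryless policy, the constraints at time 1 give $p\in[0,1]$. They also give (7) in every copy, since the argument with opposite faces applies to the product of the cubes. Set the disturbances of all copies but one to zero. The argument of Example 1 then shows that $p\in\{0,1\}$ in the remaining copy. Thus the policy determines a satisfying assignment.

Conversely, choose $q$ at time 0 according to a satisfying assignment and continue in each copy as at the end of Example 1. This policy is admissible. □

## 4 Affine Disturbance Feedback Parameterization

Write $\mathbf w^i:=(w_0,\dots,w_{i-1})\in S^i$, where $\mathbf w^0$ is the empty sequence. An affine disturbance feedback policy $(\mathbf M,\mathbf v)$ is given by

$$u_i=v_i+M_i\mathbf w^i,\qquad0\le i<N,\tag{8}$$

with linear maps $M_i:S^i\to\mathbb R^m$. Its disturbance-free trajectory is $\bar x_0=x$, $\bar x_{i+1}=A\bar x_i+Bv_i$. Its state is $x_i=\bar x_i+G_i\mathbf w^i$, where

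$$G_0=0,\qquad G_{i+1}(\mathbf w^i,w_i)=(AG_i+BM_i)\mathbf w^i+w_i.\tag{9}$$

Let $X_N^{df}(W)$ be the set of states at which some policy (8) is admissible for $W$. Define $X_N^{sf}(W)$ in the same way for the policies $u_i=g_i+\sum_{j\le i}L_{i,j}x_j$.

We use the following facts from [9, Thm. 1 and Prop. 2]. At a given initial state, each admissible policy in either of these two classes has a counterpart in the other with the same state and input sequences for all $\mathbf w\in W^N$. Moreover, the set $X_N^{sf}(W)=X_N^{df}(W)$ is convex. In particular $X_N^{ml}(W)\subseteq X_N^{df}(W)$, and Example 1 shows that this inclusion can be strict.

For the rest of this section, fix $(\mathbf M,\mathbf v)$.

### 4.1 Reconstructing Disturbances from the Current State

A memoryless controller does not know which disturbances occurred. It can, however, choose a sequence that would have led (8) to the current state, and apply the input that (8) assigns to that sequence.

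To do this, let $R_i:=G_iS^i$ and choose linear maps $Y_i:R_i\to S^i$ with $G_iY_ie=e$ for all $e\in R_i$. Let $K_i$ be any linear extension of $M_iY_i$ to $\mathbb R^n$, and apply

$$u_i=v_i+K_i(x_i-\bar x_i).\tag{10}$$

This policy has the form (5). Put $e_i:=x_i-\bar x_i$, so that $e_0=0$. If $e_i\in R_i$, define the *reconstructed sequence* $\hat{\mathbf w}^i=(\hat w^i_0,\dots,\hat w^i_{i-1}):=Y_ie_i$. Then (9) gives

$$e_{i+1}=(AG_i+BM_i)\hat{\mathbf w}^i+w_i=G_{i+1}(\hat{\mathbf w}^i,w_i)\in R_{i+1}.\tag{11}$$

By induction, $\hat{\mathbf w}^i$ is defined for every $i\le N$ and is a linear function of $\mathbf w^i\in S^i$. Furthermore,

$$x_i=\bar x_i+G_i\hat{\mathbf w}^i\quad(i\le N),\qquad u_i=v_i+M_i\hat{\mathbf w}^i\quad(i<N).\tag{12}$$

It therefore suffices to keep every $\hat{\mathbf w}^i$ in $W^i$. The difficulty is that each reconstruction affects the next through (11), so a loss at each step could accumulate over the horizon.

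### 4.2 Least-Squares Reconstruction

Assume for the rest of Section 4 that $W$ is a symmetric polytope,

$$W=\{w\in S\mid|\xi^Tw|\le1\ \ \forall\xi\in\Xi\},\tag{13}$$

where the finite set $\Xi\subset S$ spans $S$. The quantities to be bounded are $|\xi^T\hat w^i_j|$. They are indexed by

$$\mathcal K:=\{(i,j,\xi)\mid0\le j<i\le N,\ \xi\in\Xi\}.$$

A *weight vector* is a vector $\mu=(\mu_k)_{k\in\mathcal K}$ with strictly positive entries that sum to one. Given $\mu$, define

$$Q_{i,j}:=\sum_{\xi\in\Xi}\mu_{i,j,\xi}\,\xi\xi^T,\qquad T_{i,j}:=\sum_{t=i}^NQ_{t,j}\qquad(0\le j<i\le N).$$

We regard these as operators on $S$, where they are positive definite. Thus $T_{i,j}$ is the total weight on the $j$th disturbance at times $i$ and later. For $1\le i\le N$ and $e\in R_i$, let

$$V_i(e):=\min\Big\{\sum_{j<i}\|z_j\|^2_{T_{i,j}}\ \Big|\ \mathbf z\in S^i,\ G_i\mathbf z=e\Big\},\tag{14}$$

and let $Y_ie$ be the unique minimizer. Put $V_0:=0$. If $T_i:=\operatorname{diag}(T_{i,0},\dots,T_{i,i-1})$ and $G_i^*$ is the adjoint of the surjection $G_i:S^i\to R_i$, then

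$$Y_i=T_i^{-1}G_i^*\big(G_iT_i^{-1}G_i^*\big)^{-1}.\tag{15}$$

Hence $Y_i$ is a linear right inverse of $G_i$ and depends continuously on $\mu$.

**Lemma 1 (Energy bound).** *For every weight vector and every $\mathbf w\in S^N$, the policy defined by (10) and (15) satisfies*

$$\sum_{i=1}^N\sum_{j<i}\|\hat w^i_j\|^2_{Q_{i,j}}\le\sum_{l=0}^{N-1}\|w_l\|^2_{T_{l+1,l}}.\tag{16}$$

*Proof.* Let $0\le i<N$. By (11), the sequence $(\hat{\mathbf w}^i,w_i)$ is feasible in the problem that defines $V_{i+1}(e_{i+1})$. Since $T_{i+1,j}=T_{i,j}-Q_{i,j}$ for $j<i$, and $\hat{\mathbf w}^i$ attains $V_i(e_i)$,

$$V_{i+1}(e_{i+1})\le V_i(e_i)-\sum_{j<i}\|\hat w^i_j\|^2_{Q_{i,j}}+\|w_i\|^2_{T_{i+1,i}}.$$

Sum over $i$. The result follows because $T_{N,j}=Q_{N,j}$, so that $V_N(e_N)=\sum_{j<N}\|\hat w^N_j\|^2_{Q_{N,j}}$. □

### 4.3 From Energy to Peak Values

Under a memoryless policy, the past affects the future only through a vector in $\mathbb R^n$. The next lemma turns this rank restriction into a bound on a sum of block norms. It is proved in the Appendix.

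**Lemma 2 (Matrix inequality).** *Let $H=(H_{i,l})$ be a block matrix, with $1\le i\le N$ and $0\le l<N$. Suppose that each submatrix*

$$\Gamma_t:=(H_{i,l})_{i\ge t,\ l<t},\qquad1\le t\le N,$$

*has rank at most $n$ and spectral norm at most one. If $a_i,b_l>0$ and $\sum_ia_i^2=\sum_lb_l^2=1$, then*

$$\sum_{l<i}a_ib_l\|H_{i,l}\|_F\le\kappa(n,N).$$

For $k=(i,j,\xi)\in\mathcal K$, define the peak value

$$f_k(\mu):=\max_{\mathbf w\in W^N}|\xi^T\hat w^i_j|,\tag{17}$$

where the closed loop is that of (10) and (15). The coefficients of the linear map $\mathbf w\mapsto\hat w^i_j$ are continuous in $\mu$ and $W$ is compact, so $f_k$ is continuous on the set of weight vectors.

**Lemma 3 (Average peak bound).** *Every weight vector satisfies*

$$\sum_{k\in\mathcal K}\mu_kf_k(\mu)\le\kappa(n,N).$$

*Proof.* Choose orthonormal coordinates in $S$, and define

$$d_l:=T_{l+1,l}^{1/2}w_l,\qquad\zeta_i:=\big(\sqrt{\mu_{i,j,\xi}}\;\xi^T\hat w^i_j\big)_{j<i,\ \xi\in\Xi}.$$

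By linearity and causality, $\zeta_i=\sum_{l<i}H_{i,l}d_l$ for some matrices $H_{i,l}$. Set $H_{i,l}:=0$ for $l\ge i$. Lemma 1 states that $\|H\|_2\le1$, so $\|\Gamma_t\|_2\le1$ for all $t$. If $w_l=0$ for all $l\ge t$, then by (11) the vectors $\zeta_t,\dots,\zeta_N$ are linear functions of $e_t\in\mathbb R^n$. Hence $\operatorname{rank}\Gamma_t\le n$.

Define positive numbers $a_i$ and $b_l$ by

$$a_i^2:=\sum_{j<i}\sum_{\xi}\mu_{i,j,\xi},\qquad b_l^2:=\sum_{i>l}\sum_\xi\mu_{i,l,\xi}.$$

Then $\sum_ia_i^2=\sum_lb_l^2=1$. For $w_l\in W$, (13) gives

$$\|d_l\|_2^2=\sum_{i>l}\sum_\xi\mu_{i,l,\xi}(\xi^Tw_l)^2\le b_l^2.$$

For $k=(i,j,\xi)$, let $h_{k,l}$ be the row of $H_{i,l}$ indexed by $(j,\xi)$. It follows that

$$\sqrt{\mu_k}\,f_k(\mu)\le\sum_{l<i}b_l\|h_{k,l}\|_2.$$

Multiply by $\sqrt{\mu_k}$ and sum over $k$. For fixed $i$ and $l$, the Cauchy–Schwarz inequality over $(j,\xi)$ gives $\sum_{j,\xi}\sqrt{\mu_k}\|h_{k,l}\|_2\le a_i\|H_{i,l}\|_F$. Therefore

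$$\sum_k\mu_kf_k(\mu)\le\sum_{l<i}a_ib_l\|H_{i,l}\|_F,$$

and Lemma 2 applies. □

## 5 Equivalence up to Scaling between Memoryless and Disturbance Feedback Parameterizations

Lemma 3 provides, for each weighting of the constraints, a policy that is good on average. A minimax argument would combine these policies by averaging their closed-loop responses, but such an average generally needs memory. Instead, we use the continuous dependence on $\mu$ to find a single member of the family that is good for all constraints.

**Lemma 4 (Uniform peak bound).** *Let $W$ be given by (13), and let $\rho>\kappa(n,N)$. There is a weight vector $\mu$ such that $f_k(\mu)\le\rho$ for all $k\in\mathcal K$.*

*Proof.* Put $\eta:=1-\kappa(n,N)/\rho\in(0,1)$, and let $\Delta$ be the closed probability simplex on $\mathcal K$. For every $\nu\in\Delta$,

$$\mu(\nu):=(1-\eta)\nu+\frac{\eta}{|\mathcal K|}\mathbf 1$$

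is a weight vector. Since $f_k\ge0$ and $\nu_k\le\mu_k(\nu)/(1-\eta)$, Lemma 3 gives

$$\sum_k\nu_kf_k(\mu(\nu))\le\frac{\kappa(n,N)}{1-\eta}=\rho.\tag{18}$$

Define $\varepsilon_k(\nu):=\max\{0,f_k(\mu(\nu))-\rho\}$ and $\varepsilon(\nu):=\sum_k\varepsilon_k(\nu)$. The map

$$\nu\mapsto\left(\frac{\nu_k+\varepsilon_k(\nu)}{1+\varepsilon(\nu)}\right)_{k\in\mathcal K}$$

is continuous and takes $\Delta$ into itself. By Brouwer's theorem it has a fixed point $\nu$, at which $\varepsilon_k(\nu)=\nu_k\varepsilon(\nu)$ for all $k$.

If $\varepsilon(\nu)>0$, then $f_k(\mu(\nu))>\rho$ whenever $\nu_k>0$, contradicting (18). Hence $\varepsilon(\nu)=0$, and $\mu(\nu)$ has the required property. □

This leads to the main result, in which $W$ need not be a polytope.

**Theorem 1 (Equivalence up to scaling).** *Let Assumption 1 hold and let $\rho>\kappa(n,N)$. For every $\mathbf M$ there are gains $K_0,\dots,K_{N-1}$, depending only on $A$, $B$, $W$, $\mathbf M$ and $\rho$, such that the following hold for every initial state and every $\mathbf v$.*

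*(i) The policies (8) and (10) have the same disturbance-free state and input sequences.*

*(ii) For each $i<N$, every pair $(x_i,u_i)$ that (10) can produce with disturbances in $W/\rho$ can be produced by (8) with disturbances in $W$. The same is true of $x_N$.*

*Consequently, if (8) is admissible for $W$, then (10) is admissible for $W/\rho$, and*

$$X_N^{ml}(W)\subseteq X_N^{sf}(W)=X_N^{df}(W)\subseteq X_N^{ml}(W/\rho).$$

*Proof.* Choose $\rho'$ with $\kappa(n,N)<\rho'<\rho$. Since $W$ is a symmetric convex body in $S$, there is a symmetric polytope $P\subset S$ with

$$W\subseteq P\subseteq(\rho/\rho')W.$$

Apply Lemma 4 with $P$ and $\rho'$ in place of $W$ and $\rho$, and let the $K_i$ be the resulting gains. Their construction does not involve $x$, $\mathbf v$, $\mathcal Z$ or $X_f$. By (13) and (17), $\mathbf w\in P^N$ implies $\hat{\mathbf w}^i\in(\rho'P)^i$ for all $i$.

Now let $\mathbf w\in(W/\rho)^N\subseteq(P/\rho)^N$. By linearity,

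$$\hat{\mathbf w}^i\in\big((\rho'/\rho)P\big)^i\subseteq W^i.$$

Statement (ii) follows from (12), as does (i) on taking $\mathbf w=0$. Each constraint in (4) involves a single time, so (ii) transfers admissibility from (8) to (10). This proves the last inclusion. The other relations were recalled in Section 4. □

**Corollary 1 (Asymmetric disturbance sets).** *Suppose that $-W\subseteq\gamma W$ for some $\gamma\ge1$. Then the conclusions of Theorem 1 hold, without Assumption 1, for every $\rho>\gamma\,\kappa(n,N)$.*

*Proof.* The set $W_0:=W\cap(-W)$ is symmetric and satisfies $W/\gamma\subseteq W_0\subseteq W$. Apply Theorem 1 to $W_0$ with the factor $\rho/\gamma$, and note that $W/\rho\subseteq(\gamma/\rho)W_0$. □

Such a $\gamma$ exists whenever the origin lies in the relative interior of $W$.

*Remark 2.* For $n=1$ and symmetric $W$, no scaling is needed. For $i\ge1$ the set $G_iW^i$ is an interval $[-h,h]$ with $h>0$. Choose $\mathbf z\in W^i$ with $G_i\mathbf z=h$ and put $Y_ie:=(e/h)\mathbf z$. Induction on (11) gives $e_i\in G_iW^i$ and $\hat{\mathbf w}^i\in W^i$.

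*Remark 3.* Once the weights are known, the gains are given explicitly by (15). The proof does not give a polynomial-time method for finding the weights.

## 6 Geometric Properties and Limits of the Equivalence

### 6.1 Convex Hulls and Optimal Costs

Let $J$ be any function of the disturbance-free state and input sequences, such as the quadratic cost used for receding horizon control in [9, Sect. 7]. Let $J^{ml}(x,W)$ and $J^{df}(x,W)$ be its infima over the admissible policies (5) and (8), with the value $+\infty$ if there are none.

**Corollary 2 (Convex hull and cost).** *If Assumption 1 holds and $\rho>\kappa(n,N)$, then*

$$\operatorname{conv}X_N^{ml}(W)\subseteq X_N^{ml}(W/\rho),$$

*and for every $x$,*

$$J^{ml}(x,W/\rho)\le J^{df}(x,W)\le J^{ml}(x,W).$$

*Proof.* The convex set $X_N^{df}(W)$ lies between $X_N^{ml}(W)$ and $X_N^{ml}(W/\rho)$. The first cost inequality follows from Theorem 1, which preserves the disturbance-free sequences. The second holds because every admissible memoryless policy has a disturbance feedback counterpart. □

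The convex problem of [9] is thus an approximate test for the NP-hard problem of Proposition 2. If it is infeasible, no memoryless policy is admissible for $W$. If it is feasible, some memoryless policy is admissible for $W/\rho$ and has no greater disturbance-free cost than the solution found.

### 6.2 Necessity of the Scaling

The next result adapts the classical use of Hadamard matrices to construct subspaces with no projection of small norm [19]. The order $\sqrt n$ is also that of the Kadec–Snobar upper bound for a single projection [10].

**Proposition 3 (Lower bound).** *For every $n\ge2$ and $N\ge3$, there is a problem with $n$ states and a symmetric box $W$ such that $0\in X_N^{df}(W)$, but $0\notin X_N^{ml}(W/\rho)$ whenever $0<\rho<\sqrt n/4$.*

*Proof.* Let $h$ be the largest power of two with $2h\le n$. Then $4h>n$, so

$$\delta:=4/\sqrt n-2/\sqrt h>0.$$

Let $U$ be an orthogonal $h\times h$ matrix with entries $\pm1/\sqrt h$. Take states $x',x''\in\mathbb R^h$ with

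$$(x')^+=w',\qquad(x'')^+=Ux'+w'',\qquad\|w'\|_\infty\le1,\quad\|w''\|_\infty\le1.$$

The remaining $n-2h$ states are undisturbed and are mapped to zero. The input is $u=(u',u'')\in\mathbb R^{2h}$, and $B=0$. Since $A$ is nilpotent, the system is stabilizable. Define $\mathcal Z$ by

$$\|x\|_\infty\le n,\qquad\|u\|_\infty\le1,\qquad\|x''-Uu'-u''\|_\infty\le\delta,$$

and $X_f$ by $\|x\|_\infty\le n$.

Starting from the origin, $x''_i=Uw'_{i-2}+w''_{i-1}$, where disturbances with negative indices are zero. Hence $\|x_i\|_\infty\le\sqrt h+1\le n$, and the policy $u_i=(w'_{i-2},w''_{i-1})$ is admissible for $W$.

Suppose that a memoryless policy is admissible for $W/\rho$. Let all disturbances other than $w'_0$ and $w''_1$ vanish. At time 2 the only non-zero part of the state is $x''=Uw'_0+w''_1$, and the input has the form

$$u'=g'+K'x'',\qquad u''=g''+K''x''.$$

A norm bound on an affine map over a symmetric set also holds for its linear part. Varying $w''_1$ and $w'_0$ separately therefore gives

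$$\|K'\|_\infty\le\rho,\qquad\|I-UK'-K''\|_\infty\le\rho\delta,\qquad\|K''U\|_\infty\le\rho.$$

For any $h\times h$ matrix $C$, both $|\operatorname{tr}(UC)|$ and $|\operatorname{tr}(CU^T)|$ are at most $\sqrt h\,\|C\|_\infty$. Hence

$$\begin{aligned}h&=\operatorname{tr}(I-UK'-K'')+\operatorname{tr}(UK')+\operatorname{tr}\big((K''U)U^T\big)\\&\le\rho\big(h\delta+2\sqrt h\big)=4\rho h/\sqrt n.\end{aligned}$$

Thus $\rho\ge\sqrt n/4$. □

For symmetric disturbance sets, $n\ge2$ and $N\ge3$, the infimum of the factors for which (1) always holds therefore lies between $\sqrt n/4$ and $\kappa(n,N)$. It has order $\sqrt n$ for each fixed $N$, and the two bounds differ by a factor of at most $8\sqrt{\ln2N}$.

*Remark 4.* The gains must be allowed to vary with time. Take the clock of Section 3, a scalar state with $r^+=\omega$ and $|\omega|\le1$, and a scalar input $s$ that does not affect the state. Require $s=0$ at time 1 and $s=r$ at time 2. Disturbance feedback can do this. A policy $u_i=Kx_i+g_i$ would need the coefficient of $r$ to be both zero and one, however large $\rho$ is. Theorem 1 therefore has no analogue for the constant-gain class that is also discussed in [9, Sect. 5].

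## 7 Conclusions

Memoryless affine state feedback is strictly weaker than affine disturbance feedback. Its set of admissible initial states can be non-convex, and membership of that set is NP-hard to decide. Nevertheless, for symmetric convex disturbance sets, time-varying memoryless gains recover every admissible initial state and every disturbance-free trajectory of disturbance feedback once the disturbance set is divided by any factor greater than $2\sqrt{n\min\{n,\ln2N\}}$.

Two questions remain. The first concerns long horizons, where the best factor valid for all $N$ is only known to lie between $\sqrt n/4$ and $2n$. The second is whether gains with a comparable guarantee can be computed in polynomial time. Proposition 2 concerns the unscaled problem and does not exclude this.

## References

[1] J. Anderson, J.C. Doyle, S.H. Low, and N. Matni. System level synthesis. *Annual Reviews in Control*, 47:364–393, 2019.

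[2] A. Ben-Tal, S. Boyd, and A. Nemirovski. Extending scope of robust optimization: Comprehensive robust counterparts of uncertain problems. *Mathematical Programming*, 107:63–89, 2006.

[3] A. Ben-Tal, A. Goryashko, E. Guslitzer, and A. Nemirovski. Adjustable robust solutions of uncertain linear programs. *Mathematical Programming*, 99:351–376, 2004.

[4] V. Blondel and J.N. Tsitsiklis. NP-hardness of some linear control design problems. *SIAM Journal on Control and Optimization*, 35(6):2118–2127, 1997.

[5] S. Boyd and J. Doyle. Comparison of peak and RMS gains for discrete-time systems. *Systems & Control Letters*, 9:1–6, 1987.

[6] I.J. Diaz-Bobillo and M.A. Dahleh. State feedback $\ell_1$-optimal controllers can be dynamic. *Systems & Control Letters*, 19:87–93, 1992.

[7] D. Gale. The law of supply and demand. *Mathematica Scandinavica*, 3:155–169, 1955.

[8] P.J. Goulart and E.C. Kerrigan. Output feedback receding horizon control of constrained systems. *International Journal of Control*, 80(1):8–20, 2007.

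[9] P.J. Goulart, E.C. Kerrigan, and J.M. Maciejowski. Optimization over state feedback policies for robust control with constraints. *Automatica*, 42(4):523–533, 2006. Numbering refers to Technical Report CUED/F-INFENG/TR.494, University of Cambridge, 2005.

[10] M.I. Kadec and M.G. Snobar. Some functionals over a compact Minkowski space. *Mathematical Notes*, 10:694–696, 1971.

[11] P.P. Khargonekar, I.R. Petersen, and M.A. Rotea. $H_\infty$-optimal control with state-feedback. *IEEE Transactions on Automatic Control*, 33(8):786–788, 1988.

[12] N. Kumagai and K. Oguri. On the optimality of Markovian policies for chance-constrained covariance steering. arXiv:2608.22589, 2026.

[13] D.R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 63:207–212, 1978.

[14] F. Liu, G. Rapakoulias, and P. Tsiotras. Optimal covariance steering for discrete-time linear stochastic systems. arXiv:2211.00618, 2022.

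[15] J. Löfberg. *Minimax Approaches to Robust Model Predictive Control*. PhD thesis, Linköping University, 2003.

[16] J. Nash. Non-cooperative games. *Annals of Mathematics*, 54(2):286–295, 1951.

[17] J.S. Shamma. Nonlinear state feedback for $\ell^1$ optimal control. *Systems & Control Letters*, 21:265–270, 1993.

[18] J. Skaf and S. Boyd. Design of affine controllers via convex optimization. *IEEE Transactions on Automatic Control*, 55(11):2476–2487, 2010.

[19] A. Sobczyk. Projections in Minkowski and Banach spaces. *Duke Mathematical Journal*, 8:78–106, 1941.

[20] D.H. van Hessem and O.H. Bosgra. A conic reformulation of model predictive control including bounded and stochastic disturbances under state and input constraints. In *Proc. 41st IEEE Conference on Decision and Control*, pages 4643–4648, 2002.

## Appendix

*Proof of Lemma 2.* Write $\Sigma:=\sum_{l<i}a_ib_l\|H_{i,l}\|_F$. For $0\le t\le N$, define

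$$\alpha_t:=\sum_{i\le t}a_i^2,\qquad\beta_t:=\sum_{l<t}b_l^2,\qquad\sigma_t:=\alpha_t+\beta_t.$$

Then $0=\sigma_0<\sigma_1<\dots<\sigma_N=2$. We prove the two bounds in (2) separately.

*The bound $\Sigma\le2n$.* The intervals $I_i:=[\alpha_{i-1},\alpha_i)$ partition $[0,1)$, as do the intervals $J_l:=[\beta_l,\beta_{l+1})$. For $s\in[0,2)$, let $m_s(i,l)$ be the length of the set $\{p\in I_i\mid s-p\in J_l\}$. Then

$$\sum_lm_s(i,l)\le a_i^2,\qquad\sum_im_s(i,l)\le b_l^2,\qquad\int_0^2m_s(i,l)\,ds=a_i^2b_l^2.\tag{19}$$

It follows that

$$\Sigma=\int_0^2\sum_{l<i}m_s(i,l)\frac{\|H_{i,l}\|_F}{a_ib_l}\,ds.\tag{20}$$

Fix $s$, and choose $t$ with $\sigma_{t-1}\le s<\sigma_t$. Suppose that $l<i$ and $m_s(i,l)>0$. Then

$$\sigma_l\le\alpha_{i-1}+\beta_l\le s<\alpha_i+\beta_{l+1}\le\sigma_i,$$

so $l<t\le i$. Thus every block that contributes to the integrand in (20) belongs to $\Gamma_t$.

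The singular value decomposition gives $\Gamma_t=CD$ with $\|C\|_F^2\le n$ and $\|D\|_F^2\le n$. Partition the factors so that $H_{i,l}=C_iD_l$ for $l<t\le i$. Then $\|H_{i,l}\|_F\le\|C_i\|_F\|D_l\|_F$. By the Cauchy–Schwarz inequality and (19), the integrand is at most

$$\Big(\sum_{l<t\le i}m_s(i,l)\frac{\|C_i\|_F^2}{a_i^2}\Big)^{1/2}\Big(\sum_{l<t\le i}m_s(i,l)\frac{\|D_l\|_F^2}{b_l^2}\Big)^{1/2}\le\|C\|_F\|D\|_F\le n,$$

where the sums are over $i$ and $l$. Integration gives $\Sigma\le2n$.

*The bound $\Sigma\le2\sqrt{n\ln2N}$.* Put $\lambda_t:=\sigma_t-\sigma_{t-1}=a_t^2+b_{t-1}^2$, so that $\sum_t\lambda_t=2$. The block $H_{i,l}$ belongs to $\Gamma_t$ exactly when $l<t\le i$, and $\|\Gamma_t\|_F^2\le n$. Hence

$$\sum_{l<i}(\sigma_i-\sigma_l)\|H_{i,l}\|_F^2=\sum_{t=1}^N\lambda_t\|\Gamma_t\|_F^2\le2n.\tag{21}$$

We claim that

$$\sum_{l<i}\frac{a_i^2b_l^2}{\sigma_i-\sigma_l}\le\frac12+2\ln N\le2\ln2N.\tag{22}$$

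The terms with $l=i-1$ sum to at most $\sum_i\lambda_i/4=1/2$. In the remaining terms put $t:=l+1<i$, and use $a_i^2b_l^2\le\lambda_i\lambda_t$. For $p\in[\sigma_{t-1},\sigma_t]$ and $q\in[\sigma_{i-1},\sigma_i]$ we have $q-p\le\sigma_i-\sigma_{t-1}$. These terms therefore sum to at most

$$\sum_{t=1}^N\int_{\sigma_{t-1}}^{\sigma_t}\int_{\sigma_t}^2\frac{dq\,dp}{q-p}=2\ln2-\sum_{t=1}^N\lambda_t\ln\lambda_t\le2\ln N.$$

The last step uses the convexity of $\lambda\mapsto\lambda\ln\lambda$. This proves (22).

Finally, the Cauchy–Schwarz inequality with (21) and (22) gives $\Sigma^2\le4n\ln2N$. □
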